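# Effective Dummies: Pathwise Universality for Exponentially Many Null Features via a Dummy-Free Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Terminating-Random Experiments (T-Rex) selector calibrates forward selection by letting $L$ synthetic null variables (dummies) compete with the real predictors. For fixed $L$, the selection path is known to forget the dummy law as the sample size $n$ grows. In applications, however, $L$ is much larger than $n$. We ask what the dummy law does to the path in that regime, and show for least angle regression that it changes only the number of dummies. A pool of $L$ standardized dummies with bounded i.i.d. coordinates is asymptotically equivalent, in total variation, to a pool of $M$ spherical dummies, where $M$ is explicit. For evenly spread residuals and designs in general position, this holds throughout $\log L=o(n)$. By contrast, $M/L\to1$ requires $\log L=o(n^{1/3})$ when dummies and residual are skewed. The common limit is obtained from a single run without dummies, which gives the relative occurrences of T-Rex in closed form. For Gaussian and spherical dummies, we further show that the entry levels follow the law of i.i.d. order statistics, with exponentially small error, for up to order $n/\log(p+L)$ steps. The first $T$ entry levels distinguish these two laws exactly when $T\log^4(L/T)$ reaches order $n^2$.

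## 1 Introduction

Cramér (1938) determined how far into the tails the central limit theorem can be trusted. Almost half a century later, Miller (1984) suggested stopping a forward regression when columns of random numbers begin to enter it. The two ideas meet in genome-wide association studies (GWAS), where millions of such columns are used and only the most extreme ones are ever selected.

We consider a response $\mathbf y\in\mathbb R^n$ and a design $\mathbf X\in\mathbb R^{n\times p}$. The T-Rex selector (Machkour et al., 2025) appends $L$ i.i.d. dummies to $\mathbf X$ and runs least angle regression (LARS; Efron et al., 2004) until $T$ dummies have entered. It repeats this experiment $B$ times and thresholds the selection frequencies to control the false discovery rate (FDR).

Koka et al. (2026) showed that rotationally invariant dummies can be sampled virtually, without forming the dummy matrix. They supported the restriction to such laws with a pathwise universality theorem. If $L$, $p$ and the number of steps are fixed, all standardized i.i.d. dummy laws give the same limiting path. The limit is not identified, and growing $L$ is left open.

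Cramér's theorem suggests that universality must fail once $L$ is large. This leads to a different question: *when the dummy law does matter, what does it change?* It could change the levels at which dummies enter, the spacings between them, and their influence on the later real selections. We show that all of this reduces to one scalar, the effective number of dummies.

### 1.1 Contributions

1. **Universality up to the dummy count.** With $L$, $p$ and $T$ all allowed to grow, the LARS path with $L$ dummies of any bounded coordinate law matches the path with $M$ spherical dummies. We identify the limit (Theorem 1). For bounded path lengths, our delocalization condition cannot be weakened (Proposition 1).
2. **Sharp thresholds and long paths.** We determine when $M$ may be replaced by $L$ (Corollary 1). For invariant laws, we obtain the joint law of the entry levels over nearly linearly many steps (Theorem 2), and the exact transition between Gaussian and spherical dummies (Corollary 2).
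3. **Consequences for T-Rex.** Its relative occurrences at $B=\infty$ are binomial probabilities computed from one dummy-free path (Corollary 3). Beyond the $n^{1/3}$ threshold, its FDR can tend to one even when the null predictors are i.i.d. and bounded (Corollary 4).

### 1.2 Related Work

The closest results are the central limit theorem for dummy correlations of Machkour et al. (2025) and the fixed-$L$ theorem of Koka et al. (2026). Virtual dummies have since been extended to generalized linear and Cox models (Mehler et al., 2026) and to design-adapted laws (Koka and Muma, 2026). These methods still run $B$ random paths. A dummy-free T-Rex was suggested as future work by Machkour (2024). Related analytic estimates of the number of false selections are due to Boos et al. (2009) and Breheny (2019).

Several one-step counterparts of our results are known. For marginal $t$-tests, the $n^{1/3}$ threshold and its effect on error rates were found by Fan et al. (2007) and Liu and Shao (2014). The same skewness effect motivates saddlepoint tests in GWAS (Dey et al., 2017). A transition at $n^{1/2}$ occurs for the coherence of spherical matrices (Cai and Jiang, 2012). Gumbel limits for maxima of sums beyond the Gaussian range appear in Anderson et al. (1997). Our contribution concerns the adaptive path, in which selected dummies act back on the real predictors.

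Lemma 1 combines Cramér's change of measure with the linearization of the denominator used by Shao (1997); see also Gao et al. (2022). The conditioning argument in Theorem 2 goes back to Fraser (1951). Lockhart et al. (2014) and Azaïs and De Castro (2022) derive laws of LARS knots from Gaussian noise, whereas we fix $\mathbf y$ and assume no regression model.

### Notation

We write $H=\{\mathbf x\in\mathbb R^n:\mathbf 1^\top\mathbf x=0\}$, $m=n-1$, and $\mathbf I_H$ for the projector onto $H$. The norm $\|\cdot\|$ is Euclidean and $d_{\rm TV}$ is total variation distance. The variable $Z$ is standard normal with density $\varphi$, and $q_\infty(s)=\mathbb P(|Z|\ge s)$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on the coordinate law of the dummies and on the bounds in condition (C) below.

## 2 Preliminaries

The response $\mathbf y\in H\setminus\{\mathbf 0\}$ and the unit-norm predictors $\mathbf x_1,\dots,\mathbf x_p\in H$ are fixed. The dummies $\mathbf d_1,\dots,\mathbf d_L$ are i.i.d. with law $\Psi$.

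### 2.1 Dummy Laws

We treat three laws.

- **(S)** $\mathbf d$ is uniform on the unit sphere of $H$.
- **(G)** $\mathbf d\sim\mathcal N(\mathbf 0,\mathbf I_H/m)$.
- **(B)** $\mathbf d=\mathbf I_H\boldsymbol\delta/\|\mathbf I_H\boldsymbol\delta\|$, where the $\delta_i$ are i.i.d. from a fixed bounded law with mean $0$, variance $1$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$. We set $\mathbf d=\mathbf 0$ if $\boldsymbol\delta$ is constant.

Class (B) includes Rademacher, uniform and genotype-valued coordinates. For a unit vector $\boldsymbol\theta\in H$, put
$$Q(s;\boldsymbol\theta)=\mathbb P\big(\sqrt n\,|\langle\mathbf d,\boldsymbol\theta\rangle|\ge s\big).$$
Under (S) and (G) this does not depend on $\boldsymbol\theta$. We write $q(s)$ for the tail under (S). All three laws satisfy
$$Q(s;\boldsymbol\theta)\le Ce^{-cs^2}.\tag{1}$$
For (B), this follows from Hoeffding's inequality, the bound $\mathbb P(\|\mathbf I_H\boldsymbol\delta\|^2<n/4)\le Ce^{-cn}$, and the fact that $Q$ vanishes for $s>\sqrt n$.

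### 2.2 The LARS Path and Its Dummy-Free Counterpart

Let $\mathbf Z_{\mathcal A}$ hold the active columns, let $\mathbf s$ hold their signs, and let $\mathbf P^\perp_{\mathcal A}$ project onto the orthogonal complement of their span. The LARS residual at level $\lambda$ is
$$\mathbf r(\lambda)=\mathbf P^\perp_{\mathcal A}\mathbf y+\lambda\mathbf v_{\mathcal A},\qquad \mathbf v_{\mathcal A}=\mathbf Z_{\mathcal A}(\mathbf Z_{\mathcal A}^\top\mathbf Z_{\mathcal A})^{-1}\mathbf s.\tag{2}$$
Starting from $\mathcal A=\varnothing$, the level decreases until the *slack* $\lambda-|\langle\mathbf z,\mathbf r(\lambda)\rangle|$ of an inactive column $\mathbf z$ vanishes. That column enters with the sign of its correlation. Ties are broken in a fixed order, and the run halts if the active columns become linearly dependent.

The residual is continuous in $\lambda$. The two terms in (2) are orthogonal, so the *normalized level*
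$$\tau(\lambda)=\sqrt n\,\lambda/\|\mathbf r(\lambda)\|$$
is nondecreasing in $\lambda$, and strictly increasing wherever $\mathbf P^\perp_{\mathcal A}\mathbf y\ne\mathbf 0$.

Let $\mathscr J_{\Psi,L}$ be the sequence of selected indices up to the $T$th dummy. Since the dummies are exchangeable, we record each of them by the symbol $0$.

The *dummy-free path* is the run on $\mathbf X$ alone. It has residual $\mathbf r^\circ$, normalized level $\tau^\circ$, and knots $\lambda_1\ge\lambda_2\ge\cdots$ at which $j_1,j_2,\dots$ enter. After $k$ knots, we denote the quantities in (2) by $\mathbf P_k^\perp$, $\mathbf v_k$ and $\mathbf r_k(\lambda)$. We write $\lambda(j)$ for the knot of predictor $j$, with $\lambda(j)=0$ if it never enters. Define
$$P_k=q\big(\tau^\circ(\lambda_k)\big).$$
This is the classical two-sided $p$-value of the sample correlation between $\mathbf x_{j_k}$ and the residual at its entry. The sequence $(P_k)$ is nondecreasing.

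The *limit path* $\mathscr J^\circ_M$ is formed as follows. Sort $P_1,P_2,\dots$ together with $M$ independent uniform variables on $[0,1]$. Write $j_k$ for $P_k$ and $0$ for each uniform variable, and stop at the $T$th zero.

## 3 The Effective Number of Dummies

Dummies enter in a narrow range of levels. We first describe the tail of one dummy in such a range, and then show that the path depends on nothing else.

### 3.1 The Tail of a Single Dummy

For a level $t$ and a unit vector $\boldsymbol\theta\in H$, put
$$\omega=\frac{Q(t;\boldsymbol\theta)}{q(t)},\qquad g_3=\sqrt n\sum_i\theta_i^3,\qquad g_4=n\sum_i\theta_i^4-3.$$
Thus $g_3$ and $g_4$ are the sample skewness and excess kurtosis of $\boldsymbol\theta$. Let $\varepsilon=t\|\boldsymbol\theta\|_\infty$ under (B), and $\varepsilon=t/\sqrt n$ under (S) and (G). In all cases $t/\sqrt n\le\varepsilon$.

**Lemma 1.** *There is $\varepsilon_0>0$ such that, for $t\ge2$ and $\varepsilon\le\varepsilon_0$,*
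$$\frac{Q(s;\boldsymbol\theta)}{Q(t;\boldsymbol\theta)}=\frac{q_\infty(s)}{q_\infty(t)}\,\big(1+O(\varepsilon)\big)\qquad\text{for }|s-t|\le1/t.\tag{3}$$
*Moreover, $\log(q(t)/q_\infty(t))=-t^4/(4n)+O(\varepsilon+t^2\varepsilon^4)$, and*
$$\log\omega=\begin{cases}\log\cosh\dfrac{\gamma_3g_3t^3}{6\sqrt n}+O(\varepsilon+t^2\varepsilon^2)&\text{under (B)},\\[2ex]\dfrac{\gamma_4g_4t^4}{24n}+O(\varepsilon+t^2\varepsilon^3)&\text{under (B) with }\gamma_3=0,\\[2ex]\dfrac{t^4}{4n}+O(\varepsilon+t^2\varepsilon^4)&\text{under (G)}.\end{cases}\tag{4}$$

*Proof.* See Appendix A. ∎

The height of the tail depends on the dummy law as soon as $t^2\varepsilon$ is of order one. Its local shape remains Gaussian as long as $\varepsilon$ is small.

### 3.2 Pathwise Universality

In the following assumption, every quantity may depend on $n$.

**Assumption 1.** There is a level $\lambda_*$ on the dummy-free path, with $t=\tau^\circ(\lambda_*)$ and $\boldsymbol\theta=\mathbf r^\circ(\lambda_*)/\|\mathbf r^\circ(\lambda_*)\|$. There are numbers $W\to\infty$, $K\ge e^W$ and $\Delta\in(0,1/2]$, with $W\le t^2/4$. Rescale $\mathbf y$ so that $\lambda_*=t$, and let $\mathcal I=[t-W/t,\ t+W/t]$. The following hold.

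- **(C) Critical level.** $L\,Q(t;\boldsymbol\theta)$ is bounded away from $0$ and $\infty$.
- **(D) Delocalization.** $K^3\varepsilon\to0$.
- **(GP) General position.** Down to the lower end of $\mathcal I$, the dummy-free path has at most $K$ knots, and $\|\mathbf v_k\|\le K$. Knots in $\mathcal I$ are at least $\Delta/t$ apart. Every predictor $j$ that is inactive at $\lambda\in\mathcal I$ has slack at least $\Delta\min\{\lambda-\lambda(j),\,1/t\}$.
- **(N) Sample size.** $K^4\Delta^{-3}\sqrt{\log(p+L)/n}\to0$.

Condition (C) locates the level at which the first dummies arrive. By Lemma 1 it gives $t^2\sim2\log L$. Condition (GP) says that, near this level, real predictors reach the boundary one at a time and not tangentially. They may be correlated. For orthonormal predictors the slack equals $\lambda-\lambda(j)$, so the slack condition is automatic. None of the conditions involves a path with dummies.

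**Lemma 2.** *Let Assumption 1 hold and $T\le e^{W/2}$. Put $z_\ell=\sqrt n|\langle\mathbf d_\ell,\boldsymbol\theta\rangle|$. With probability tending to one, $\mathscr J_{\Psi,L}$ is obtained by sorting the dummy-free knots and the scores $z_1,\dots,z_L$ together in decreasing order.*

**Theorem 1 (Universality up to the dummy count).** *Let Assumption 1 hold, let $T\le e^{W/2}$, and define the effective number of dummies $M=\lceil L\omega\rceil$. Then*
$$d_{\rm TV}(\mathscr J_{\Psi,L},\,\mathscr J^\circ_M)\to0\qquad\text{and}\qquad d_{\rm TV}(\mathscr J_{\Psi,L},\,\mathscr J_{{\rm S},M})\to0.$$

*Proof.* See Appendix A. ∎

The mechanism is that a dummy entering in $\mathcal I$ acquires a coefficient of order $W/t$ only. It is also nearly orthogonal to every other column. Its effect on the other correlations is therefore much smaller than the gaps between knots.

**Remark 1 (Paths of bounded length).** Suppose that for each fixed $W$, (GP) holds with $K$ and $\Delta$ independent of $n$. Letting $W$ grow slowly, (D) and (N) reduce under (B) to
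$$\|\boldsymbol\theta\|_\infty^2\log L\to0,\qquad\log p=o(n).$$
If the residual entries are of comparable size, this allows every $L$ with $\log L=o(n)$. In that range $M/L$ may tend to zero or infinity.

## 4 Sharp Thresholds and Finite Sample Analysis

### 4.1 When the Count Needs No Correction

**Corollary 1.** *Let Assumption 1 hold and let $T$ be fixed. Suppose that some knot satisfies $t|\lambda_k-t|=O(1)$, so that a real predictor competes with the first dummies. Then $d_{\rm TV}(\mathscr J_{\Psi,L},\mathscr J_{{\rm S},L})\to0$ if and only if $\omega\to1$.*

*Proof.* See Appendix A. ∎

Combining this with (4) gives Table 1. For LARS and these laws, it settles the growing-$L$ problem of Koka et al. (2026).

**Table 1.** Thresholds when $\|\boldsymbol\theta\|_\infty=O(n^{-1/2})$. The products $\gamma_3g_3$ in the first row and $\gamma_4g_4$ in the second are assumed bounded away from zero.

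| Dummy law | $M/L$ at the threshold | $M/L\to1$ if and only if |
|---|---|---|
| (B), $\gamma_3\neq0$ | $\cosh\big(\gamma_3g_3(2\log L)^{3/2}/(6\sqrt n)\big)$ | $\log L=o(n^{1/3})$ |
| (B), $\gamma_3=0$ | $\exp\big(\gamma_4g_4(\log L)^2/(6n)\big)$ | $\log L=o(n^{1/2})$ |
| (G) | $\exp\big((\log L)^2/n\big)$ | $\log L=o(n^{1/2})$ |

Correcting the count stops working where Remark 1 says it does.

**Proposition 1.** *For every $\zeta\in(0,1)$ there are problems with Rademacher dummies, $p=2$ and $T=1$, in which $\|\boldsymbol\theta\|_\infty\to0$ and $t\|\boldsymbol\theta\|_\infty\to\zeta$ at the critical level, but*
$$\liminf_{n\to\infty}\ \inf_{M\ge1}\ d_{\rm TV}(\mathscr J_{\Psi,L},\mathscr J_{{\rm S},M})>0.$$

*Proof.* See Appendix A. ∎

### 4.2 Long Paths

On long paths, the argument behind Lemma 2 no longer applies, because the perturbations exceed the gaps between scores. For invariant laws, the law of the dummy entry levels nevertheless stays the same. Let $\tau_1\ge\dots\ge\tau_T$ be the normalized levels at which the first $T$ dummies enter. Let $\kappa_T$ be the step at which the last of them enters.

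**Theorem 2 (Entry levels are order statistics).** *There are absolute constants $c_0,c,C>0$ with the following property. Let $\Psi$ be (S) or (G), and let $T\le L$ and $\rho\in(0,1]$. Suppose that every set of at most $K$ real predictors has Gram matrix $\succeq\rho\mathbf I$ and does not span $\mathbf y$, and that $K\log(p+L)\le c_0\rho n$. Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the order statistics of $L$ independent variables with tail $Q$. Then*
$$d_{\rm TV}\big((\tau_1,\dots,\tau_T),\,(z_{(1)},\dots,z_{(T)})\big)\le\mathbb P(\kappa_T>K)+Ce^{-c\rho n/K}.$$

*Proof.* See Appendix A. ∎

No delocalization or general position is required. In particular, up to the stated error, a random experiment with spherical dummies stops at a $p$-value $q(\tau_T)$ with law ${\rm Beta}(T,L+1-T)$, whatever the data.

### 4.3 Gaussian versus Spherical Dummies

Let $f_{\rm G}$ and $f_{\rm S}$ be the densities of $\sqrt n|\langle\mathbf d,\boldsymbol\theta\rangle|$ under (G) and (S).

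**Corollary 2.** *In the setting of Theorem 2, let $T\to\infty$, $L/T\to\infty$ and $K\log(p+L)=o(\rho n)$. Assume $\mathbb P(\kappa_T>K)\to0$ for each dummy pool below. Let $t$ solve $LQ(t)=T$ under (G), and put $M=\lceil Lf_{\rm G}(t)/f_{\rm S}(t)\rceil$.*

1. *The laws of $(\tau_1,\dots,\tau_T)$ with $L$ Gaussian and with $M$ spherical dummies have total variation distance tending to zero.*
2. *If $\sqrt T\log^2(L/T)/n\to\zeta\in[0,\infty]$, the distance between the laws with $L$ Gaussian and with $L$ spherical dummies tends to $\mathbb P(|Z|\le\zeta/2)$.*

*Proof.* See Appendix A. ∎

Koka et al. (2026) bound the relative inflation of the largest Gaussian dummy correlation by $O(\sqrt{\log L/n})$, and observe a loss of power. Theorem 1 and Corollary 2 identify the effect as an undercount: Gaussian dummies act like a larger pool than the one entered in the FDR estimate. At $n=300$, $L=2\times10^5$ and $T=5$, the formula gives $M/L\approx1.2$.

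## 5 Variable Selection and FDR Control with Effective Dummies

### 5.1 Relative Occurrences without Dummies

As $B\to\infty$, the relative occurrence $\Phi_{T,L}(j)$ converges to the probability $\Phi^\infty_{T,L}(j)$ that $j$ precedes the $T$th dummy. The FDR theory of T-Rex is stated for this limit.

**Corollary 3.**

1. *Under the assumptions of Theorem 1,*
$$\max_k\Big|\Phi^\infty_{T,L}(j_k)-\mathbb P\big({\rm Bin}(M,P_k)<T\big)\Big|\to0.$$
2. *For spherical dummies and $T=1$, every design, response and $L$ satisfy*
$$0\le(1-P_k)^L-\Phi^\infty_{1,L}(j_k)\le L\sum_{1\le i<k}q\big(\sqrt n/\|\mathbf v_i\|\big).$$

*Proof.* See Appendix A. ∎

One deterministic LARS run thus replaces the $B$ random experiments, including their repeated products with $\mathbf X$. The error bound in part 2 is computable from the same run. For nearly orthogonal active predictors, $\|\mathbf v_i\|^2\approx i$, and its terms are roughly $e^{-n/(2i)}$ or smaller.

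### 5.2 Non-Gaussian Null Predictors

Theorem 1 also applies with the roles reversed. A set of $p$ independent null predictors of type (B) competes like $p\omega$ spherical ones, while T-Rex budgets for $p$.

**Corollary 4.** *Let $\mathbf y$ be a centered binary response whose case fraction tends to a limit in $(0,1)\setminus\{1/2\}$. Let the $p$ predictors be i.i.d. of type (B) with $\gamma_3\ne0$, independent of $\mathbf y$. Run T-Rex with LARS, a fixed $B\ge2$, and $L\asymp p$ spherical dummies. If $n^{1/3}\ll\log p\ll n$, its FDR tends to one at every fixed target level $\alpha\in(0,1)$.*

*Proof.* See Appendix A. ∎

This does not contradict the theorem of Machkour et al. (2025). It shows that their model of nulls and dummies entering in uniformly random order can fail without any dependence among the predictors.

The threshold is not remote. For $n=10^5$, prevalence $10\%$, minor allele frequency $1\%$ and $t=5$, the leading term in (4) gives $\omega\approx1.8$. This figure is only indicative, since the error term is not negligible at these values.

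## 6 Conclusion

Along an early terminated LARS path, the dummy law acts through a single number. Spherical virtual dummies can therefore represent any bounded coordinate law far beyond the range in which the laws are interchangeable. In the same regime, the relative occurrences can be computed without dummies.

Several restrictions remain. Our proofs use the geometry of LARS and do not cover other forward selectors or heavy-tailed coordinates. The powers of $K$ in Assumption 1 are not optimized. Theorem 2 concerns invariant laws, and describes the dummy entry levels but not the order of the real predictors. We report no simulations.

## References

- Anderson, C. W., Coles, S. G. and Hüsler, J. (1997). Maxima of Poisson-like variables and related triangular arrays. *Ann. Appl. Probab.* 7.
- Azaïs, J.-M. and De Castro, Y. (2022). Multiple testing and variable selection along the path of the least angle regression. *Inf. Inference* 11.
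- Boos, D. D., Stefanski, L. A. and Wu, Y. (2009). Fast FSR variable selection with applications to clinical trials. *Biometrics* 65.
- Breheny, P. (2019). Marginal false discovery rates for penalized regression models. *Biostatistics* 20.
- Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* 107.
- Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dey, R., Schmidt, E. M., Abecasis, G. R. and Lee, S. (2017). A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. *Am. J. Hum. Genet.* 101.
- Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32.
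- Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102.
- Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.
- Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* 50.
- Koka, T., Machkour, J., Palomar, D. P. and Muma, M. (2026). Virtual dummies: Enabling scalable FDR-controlled variable selection via sequential sampling of null features. arXiv:2604.07464.
- Koka, T. and Muma, M. (2026). Scalable variable selection under predictor dependence with adaptive virtual dummies. arXiv:2609.31257.
- Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42.
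- Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* 42.
- Machkour, J. (2024). PhD thesis, Technische Universität Darmstadt.
- Machkour, J., Muma, M. and Palomar, D. P. (2025). The terminating-random experiments selector: Fast high-dimensional variable selection with false discovery rate control. *Signal Processing* 231.
- Mehler, H., Koka, T. and Muma, M. (2026). FDR-controlled variable selection for generalized linear models and Cox regression with virtual dummies. arXiv:2609.29335.
- Miller, A. J. (1984). Selection of subsets of regression variables. *J. Roy. Statist. Soc. A* 147.
- Reiss, R.-D. (1993). *A Course on Point Processes.* Springer.
- Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* 25.

## Appendix A: Proofs

The proofs follow the order of the main text. We use three standard facts.

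- **(F1)** A sum of independent centered variables bounded by $b$, with total variance $v$, is within Kolmogorov distance $Cb/\sqrt v$ of $\mathcal N(0,v)$ (Berry–Esseen).
- **(F2)** The points of an i.i.d. sample that fall in a set of probability $\pi$ are within total variation $\pi$ of the Poisson process with the same intensity. Poisson processes with intensities $f$ and $g$ are within total variation $C\min\{\int|f-g|,\ (\int(\sqrt f-\sqrt g)^2)^{1/2}\}$ (Reiss, 1993).
- **(F3)** The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

### Proof of Lemma 1

*Invariant laws.* The density $f_{\rm S}(s)$ is proportional to $(1-s^2/n)^{(n-4)/2}$. Write $f_{\rm S}=2\varphi e^{g}$. Then
$$g(0)=O(1/n),\qquad g'(s)=-\frac{s(s^2-4)}{n-s^2}.\tag{5}$$
Hence $g$ decreases beyond $2$, and $g(t)=-t^4/(4n)+O(\varepsilon^2+t^2\varepsilon^4)$. Integrating gives $q(s)=e^{g(t)}q_\infty(s)(1+O(t^2/n))$ for $|s-t|\le1/t$. Under (G), $Q(s)=q_\infty(s\sqrt{m/n})=q_\infty(s)(1+O(t^2/n))$. This proves the claims for (S) and (G).

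*Choice of the tilt under (B).* Let $U=\langle\boldsymbol\delta,\boldsymbol\theta\rangle$, let $\bar\delta$ be the sample mean, and let $\hat\sigma^2=n^{-1}\sum_i(\delta_i-\bar\delta)^2$. Then $\sqrt n\langle\mathbf d,\boldsymbol\theta\rangle=U/\hat\sigma$ whenever $\hat\sigma>0$. For $(a,b,\sigma)\in[t/2,2t]\times[-1,1]\times[1/2,2]$, define the sum of independent terms
$$S=U-\frac t{2\sigma}\Big(\frac1n\sum_i(\delta_i-b)^2+\sigma^2\Big).$$
It satisfies
$$U-t\hat\sigma=S+\frac t{2\sigma}\big((\hat\sigma-\sigma)^2+(\bar\delta-b)^2\big).\tag{6}$$

Let $\tilde{\mathbb P}$ have density $e^{aS}/\mathbb Ee^{aS}$. Under $\tilde{\mathbb P}$ the coordinates are independent, and $\delta_i$ is tilted by $\exp(u_i\delta-h\delta^2)$, where
$$h=\frac{at}{2n\sigma}=O(t^2/n),\qquad u_i=a\theta_i+2hb=O(\varepsilon).$$
Taylor expansion gives
$$\tilde{\mathbb E}\delta_i=u_i+\gamma_3(u_i^2/2-h)+O\big((|u_i|+\sqrt h)^3\big),\qquad\tilde{\mathbb E}\delta_i^2=1+\gamma_3u_i+O(u_i^2+h).$$
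Put $b'=\tilde{\mathbb E}\bar\delta$ and $\sigma'=(n^{-1}\sum_i\tilde{\mathbb E}(\delta_i-b')^2)^{1/2}$. Since $\sum\theta_i=0$ and $\sum\theta_i^2=1$,
$$b'=O(t^2/n),\qquad\sigma'=1+O(t^2/n),\qquad\tilde{\mathbb E}U=a+O(t\varepsilon).$$
The last error is $O(t\varepsilon^2)$ if $\gamma_3=0$.

For small $\varepsilon_0$, the continuous map $(a,b,\sigma)\mapsto(a-\tilde{\mathbb E}U+t\sigma',\,b',\,\sigma')$ sends the box into itself. Choose a fixed point by Brouwer's theorem. At this point $\tilde{\mathbb E}U=t\sigma$, so $\tilde{\mathbb E}S=0$. Also $a=t+O(t\varepsilon)$, with error $O(t\varepsilon^2)$ if $\gamma_3=0$.

*Local estimate.* Under $\tilde{\mathbb P}$, the variance of $S$ is $1+O(\varepsilon)$, and its centered summands are $O(\|\boldsymbol\theta\|_\infty)=O(\varepsilon/t)$. For $|x|\le1$, the function $z\mapsto e^{-az}\mathbf 1\{tz\ge x\}$ has bounded variation. By (F1),
$$\tilde{\mathbb E}[e^{-aS};\,tS\ge x]=(1+O(\varepsilon))\int_{x/t}^\infty e^{-tz}\varphi(z)\,dz=(1+O(\varepsilon))\,\tfrac12e^{t^2/2}q_\infty(t+x/t),\tag{7}$$
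since the integral is of order $1/t$.

We now replace $\{tS\ge x\}$ by $\{U\ge(t+x/t)\hat\sigma\}$. Put
$$Y=n^{-1/2}\Big|\sum_i(\delta_i-\tilde{\mathbb E}\delta_i)\Big|+n^{-1/2}\Big|\sum_i\big((\delta_i-b)^2-\tilde{\mathbb E}(\delta_i-b)^2\big)\Big|.$$
Then $|\bar\delta-b|+|\hat\sigma-\sigma|\le CY/\sqrt n$. By (6), the two events differ only where $|tS-x|\le C\varepsilon(1+Y^2)$.

Split the coordinates into two groups, each with $\sum\theta_i^2\ge1/3$. Then $Y\le Y_1+Y_2$, where $Y_r$ is defined from group $r$ alone. Bound the tail of $Y_r$ by Hoeffding's inequality, and apply (F1) to the other group. For every interval $J$ and every $k\ge0$, this gives
$$\tilde{\mathbb P}(Y^2\ge k,\ tS\in J)\le Ce^{-ck}(|J|+\varepsilon)/t.$$
Summing over the events $\{k\le Y^2<k+1\}$, the replacement changes (7) by at most
$$\frac{C\varepsilon}t\sum_{k\ge0}(k+2)e^{-ck+C\varepsilon k}=O(\varepsilon/t).$$
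Consequently, with $\Lambda=t^2/2+\log\mathbb Ee^{aS}$,
$$\mathbb P\big(U\ge(t+x/t)\hat\sigma\big)=\tfrac12e^{\Lambda}q_\infty(t+x/t)(1+O(\varepsilon)).\tag{8}$$

*The exponent.* The joint cumulant expansion of $(\delta,\delta^2)$ reads
$$\log\mathbb Ee^{u\delta-h\delta^2}=-h+\frac{u^2}2+\gamma_3\Big(\frac{u^3}6-uh\Big)+\frac{\gamma_4u^4}{24}+\frac{\gamma_4+2}2(h^2-u^2h)+O\big((|u|+\sqrt h)^5\big).$$
To obtain $\log\mathbb Ee^{aS}$, sum this over $u=u_i$ and subtract $nhb^2+at\sigma/2$. Using $\sum\theta_i=0$, $b=O(\varepsilon^2)$ and $\sigma+1/\sigma=2+O(\varepsilon^4)$, we find
$$\Lambda=\frac{(a-t)^2}2+\frac{\gamma_3a^3}6\sum_i\theta_i^3+\frac{\gamma_4t^4}{24}\sum_i\theta_i^4-\frac{(\gamma_4+2)t^4}{8n}+O(t^2\varepsilon^3).$$
In general this equals $\gamma_3g_3t^3/(6\sqrt n)+O(t^2\varepsilon^2)$. If $\gamma_3=0$, it equals $\gamma_4g_4t^4/(24n)-t^4/(4n)+O(t^2\varepsilon^3)$.

In particular, (8) is at least $ce^{-t^2}$. The event $\hat\sigma=0$ has probability at most $Ce^{-cn}$ and is absorbed in the error. Adding (8) for $\boldsymbol\theta$ and $-\boldsymbol\theta$ gives (3). Dividing by $q(t)$ gives (4). ∎

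### Proof of Lemma 2

Put
$$\nu=C_0\sqrt{\log(p+L)/n},\qquad\xi=8KW\nu/t,\qquad\eta=2\xi/\Delta,$$
with $C_0$ large. Since $W\le K$, condition (N) gives
$$KW\nu\to0,\qquad K\eta=o(\Delta^2/t),\qquad K^2t\eta\to0.\tag{9}$$
By the scaling of $\mathbf y$, we have $z_\ell=|\langle\mathbf d_\ell,\mathbf r^\circ(t)\rangle|$.

*A good event.* The projectors $\mathbf P_k^\perp$ and vectors $\mathbf v_k$ are deterministic. By (1), a union bound and concentration of $\|\mathbf d_\ell\|$, the following hold with probability tending to one. For all $k$ covered by (GP), all $\ell$, and every real or dummy column $\mathbf z$ other than $\mathbf d_\ell$,
$$|\langle\mathbf z,\mathbf P_k^\perp\mathbf d_\ell\rangle|\le\nu,\qquad\|\mathbf P_k^\perp\mathbf d_\ell\|^2\ge\tfrac34,\qquad|\langle\mathbf d_\ell,\mathbf v_k\rangle|\le K\nu.\tag{10}$$

Applying (3) repeatedly, $O(W)$ times, gives
$$\frac{Q(s;\boldsymbol\theta)}{Q(t;\boldsymbol\theta)}=\frac{q_\infty(s)}{q_\infty(t)}\big(1+O(W\varepsilon)\big),\qquad s\in\mathcal I.\tag{11}$$
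Let $t_\pm=t\pm(W-1)/t$. The normal hazard rate at $s$ lies between $s$ and $s+1/s$. By (C), the expected number of scores is therefore $O(e^{-W})$ above $t_+$, at least $ce^{3W/4}$ above $t_-$, and $O(K)$ above any level in $\mathcal I$. By (3), the expected number within $2\eta$ of some knot is $O(K^2(t\eta+\varepsilon))=o(1)$, counting scores in $\mathcal I$. Hence, with probability tending to one:

- no score exceeds $t_+$;
- at least $T$ scores exceed $t_-$;
- no score in $\mathcal I$ is within $2\eta$ of a knot.

We work on these events and (10).

*Before the first dummy.* Let $\mathcal I'=\{\lambda:|\lambda-t|\le(W-\frac12)/t\}$. For $\lambda\ge t$, (10) gives $|\langle\mathbf d_\ell,\mathbf r^\circ(\lambda)\rangle|\le t_++K\nu(\lambda-t)$. This is below $\lambda$ at and above the upper end of $\mathcal I'$. The augmented and dummy-free paths thus agree down to that level.

*The perturbation bound.* We show by induction over entry events that three properties hold for $\lambda\in\mathcal I'$, until the $T$th dummy enters.

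1. For some $k$, the active real predictors are $j_1,\dots,j_k$, with their dummy-free signs.
2. The level $\lambda$ is within $\eta$ of $[\lambda_{k+1},\lambda_k]$. Here $\lambda_0=\infty$, and $\lambda_{k+1}=0$ if there is no further knot.
3. Each active dummy has $z_\ell\ge\lambda-\xi$ and carries the sign of $\langle\mathbf d_\ell,\mathbf r^\circ(t)\rangle$.

Assume these properties. Let $\mathbf D$ hold the active dummies, with signs $\mathbf s_D$ and coefficients $\boldsymbol\beta$. By (2),
$$\mathbf r(\lambda)=\mathbf r_k(\lambda)-\mathbf P_k^\perp\mathbf D\boldsymbol\beta,\qquad(\mathbf D^\top\mathbf P_k^\perp\mathbf D)\boldsymbol\beta=\mathbf D^\top\mathbf r_k(\lambda)-\lambda\mathbf s_D.\tag{12}$$
The last bound in (10) gives $|\langle\mathbf d_\ell,\mathbf r_k(\lambda)-\mathbf r^\circ(t)\rangle|\le2KW\nu/t$ for all $\ell$. Hence every entry on the right of the linear system in (12) has absolute value at most $3W/t$.

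The matrix of that system has diagonal entries at least $3/4$ and absolute off-diagonal row sums at most $T\nu\le1/4$. Thus $\|\boldsymbol\beta\|_\infty\le6W/t$. Since $T\le K$, every inactive dummy and inactive real predictor satisfy
$$|\langle\mathbf d_\ell,\mathbf r(\lambda)-\mathbf r^\circ(t)\rangle|\le\xi,\qquad|\langle\mathbf x_j,\mathbf r(\lambda)-\mathbf r_k(\lambda)\rangle|\le\xi.\tag{13}$$

*Entry levels.* By (13), a dummy cannot enter above $z_\ell+\xi$ and cannot stay inactive below $z_\ell-\xi$. It enters with the sign required in property 3.

Next consider an inactive real predictor $j$. If $j\ne j_{k+1}$ or $\lambda>\lambda_k$, the separation of knots gives $\lambda-\lambda(j)\ge\Delta/(2t)$. Its dummy-free slack is then at least $\Delta^2/(2t)$. Since $\|\mathbf r_k(\lambda)-\mathbf r^\circ(\lambda)\|\le2K\eta$, its actual slack is at least $\Delta^2/(2t)-2K\eta-\xi$. This is positive by (9).

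It remains to consider $j=j_{k+1}$ with $\lambda\le\lambda_k$. By (GP), its slack along $\mathbf r_k$ is at least $\Delta\eta=2\xi$ for $\lambda\ge\lambda_{k+1}+\eta$. If $\lambda_{k+1}\in\mathcal I'$, this slack is linear near $\lambda_{k+1}$ with slope at least $\Delta$, so it is at most $-2\xi$ at $\lambda_{k+1}-\eta$. By (13), $j_{k+1}$ cannot enter above $\lambda_{k+1}+\eta$ and cannot stay inactive below $\lambda_{k+1}-\eta$. It enters with its dummy-free sign. This completes the induction.

Real predictors therefore enter within $\eta$ of their knots, and dummies within $\xi\le\eta$ of their scores. The $T$th dummy enters in $\mathcal I'$. Scores and knots are more than $2\eta$ apart, so the claimed order follows. ∎

### Proof of Theorem 1

Let $s_0>\dots>s_l$ consist of $t_+$, the knots in $(t_-,t_+)$, and $t_-$. Put $N_i=\#\{\ell:z_\ell\ge s_i\}$. By Lemma 2, with probability tending to one, $N_0=0$, $N_l\ge T$, and $\mathscr J_{\Psi,L}$ is a fixed function of $(N_0,\dots,N_l)$.

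Let $N_i'$ count the $M$ uniform variables below $q(\tau^\circ(s_i))$. Since $\tau^\circ$ is monotone, $\mathscr J_M^\circ$ is the same function of $(N_0',\dots,N_l')$ whenever $N_0'=0$ and $N_l'\ge T$. It suffices to compare the two count vectors.

The derivative of $\|\mathbf r^\circ(\lambda)\|^2$ is $2\lambda\|\mathbf v_k\|^2$. On $\mathcal I$ we thus have $\|\mathbf r^\circ(\lambda)\|^2=n+O(K^2W)$ and $\tau^\circ(\lambda)=\lambda(1+O(K^2W/n))$. Since $t^2/n=O(\nu^2)$, applying (11) to both $Q$ and $q$ gives
$$|\mathbb EN_i-\mathbb EN_i'|\le Ce^W\big(W\varepsilon+K^2W\nu^2+1/M\big).$$
Apply (F2) to the counts in the at most $K+2$ intervals cut out by the $s_i$. The distance between the count vectors is at most
$$C\big(K^2W\varepsilon+K^4W\nu^2+e^W/L+e^W/M\big).$$
Here the rounding of $M$ is counted once, because it rescales all intensities by a common factor.

The first two terms vanish by (D) and (N). The last two vanish because $W\le t^2/4$ and $\log L\sim\log M\sim t^2/2$. This proves the first claim.

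Finally, $Mq(t)\asymp1$ and $\log M\sim\log L$. So Assumption 1 holds for $M$ spherical dummies at the same level, with $\omega=1$. The second claim follows from the first and the triangle inequality. ∎

### Proof of Corollary 1

If $\omega\to1$, Theorem 1 also applies to $L$ spherical dummies. Coupling the uniform variables gives $d_{\rm TV}(\mathscr J^\circ_M,\mathscr J^\circ_L)\le T|M-L|/\max(M,L)\to0$.

Conversely, let $E$ be the event that $j_k$ precedes every dummy. It occurs exactly when no dummy reaches zero slack on the dummy-free path before $j_k$ enters. With $N$ spherical dummies, its probability is therefore $\pi^N$, where $\pi$ does not depend on $N$.

By Theorem 1, both $\pi^M$ and $\mathbb P_{\Psi,L}(E)$ equal $(1-P_k)^M+o(1)$. This stays away from $0$ and $1$, because $MP_k\asymp1$. Hence $\pi^L-\mathbb P_{\Psi,L}(E)\to0$ forces $L/M\to1$. ∎

### Proof of Proposition 1

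Take even $k\to\infty$ with $k^2=o(n)$. Let $\boldsymbol\theta$ have $k/2$ entries $k^{-1/2}$, $k/2$ entries $-k^{-1/2}$, and zeros elsewhere. Put $\mathbf y=\sqrt n\,\boldsymbol\theta$. Then $U=\langle\boldsymbol\delta,\boldsymbol\theta\rangle$ lies in the lattice $2k^{-1/2}\mathbb Z$.

Choose a lattice point $u\sim\zeta\sqrt k$. Take orthonormal $\mathbf x_1,\mathbf x_2\in H$ whose inner products with $\mathbf y$ are
$$\lambda_1=u+\tfrac43k^{-1/2},\qquad\lambda_2=u+\tfrac23k^{-1/2}.$$
Set $t=\lambda_1$ and $L=\lceil1/Q(t;\boldsymbol\theta)\rceil\le2^k$. Then $\mathbf x_1$ enters first with probability tending to $e^{-1}$.

For Rademacher coordinates, $\hat\sigma^2=1-\bar\delta^2$. With probability tending to one, every dummy has $\bar\delta^2=O(k/n)$ and $|\langle\mathbf d_\ell,\mathbf x_1\rangle|=o(1)$. For $\lambda\in[\lambda_2,\lambda_1]$, all dummy correlations with $\mathbf r^\circ(\lambda)=\mathbf y-(\lambda_1-\lambda)\mathbf x_1$ are then within $o(k^{-1/2})$ of the lattice. So the path $(1,0)$ has vanishing probability.

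Suppose that spherical pools of some sizes $M$ matched this law along a subsequence. Matching the first step forces $Mq(t)\to1$, so Theorem 1 applies to them. Since $t(\lambda_1-\lambda_2)\to2\zeta/3$, the path $(1,0)$ has limiting probability $e^{-1}-\exp(-e^{2\zeta/3})>0$. This is a contradiction. ∎

### Proof of Theorem 2

We may assume $T\le K\le p+L$.

*Conditioning of the active sets.* Fix at most $K$ columns. Let $\mathbf E$ be an orthonormal basis for the real ones, and let $\mathbf D$ hold the dummies. Under (G), (F3) gives $\|\mathbf D^\top\mathbf D-\mathbf I\|_{\rm op}\le1/8$ and $\|\mathbf E^\top\mathbf D\|_{\rm op}\le1/8$ with probability at least $1-Ce^{-cn}$. The Gram matrix of $(\mathbf E\ \mathbf D)$ is then $\succeq\mathbf I/2$. This remains true after normalizing the dummies, which covers (S).

There are at most $(p+L+1)^K$ choices of columns. For small $c_0$, outside an event of probability $Ce^{-cn}$, every set of at most $K$ columns thus has Gram matrix $\succeq\rho\mathbf I/2$. Almost surely, no such set spans $\mathbf y$, so $\tau$ is strictly increasing on the corresponding segments.

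*One fresh dummy.* Fix $i$ dummies and run LARS on them and $\mathbf X$. Truncate the run when it has $K$ active columns or when the active Gram matrix is no longer $\succeq\rho\mathbf I/2$. Let $s_*$ be the normalized level at truncation, or $0$ if this never happens. Above $s_*$ there are at most $K$ segments, and each has $\|\mathbf v_{\mathcal A}\|^2\le2K/\rho$.

Let $\mathbf d$ be an independent dummy. Let $F(s)$ be the probability that its slack on this path has reached zero at some normalized level at least $s$. By rotational invariance, the probability that its slack is nonpositive *at* level $s$ is exactly $Q(s)$.

Call $\mathbf d$ *regular* if $|\langle\mathbf d,\mathbf v_{\mathcal A}\rangle|<1$ on every segment. By (1), $\mathbf d$ is irregular with probability at most $CKe^{-c\rho n/K}$. The slack of a regular dummy is strictly increasing in $\lambda$. For such a dummy, the events defining $F(s)$ and $Q(s)$ coincide for all $s>s_*$.

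For any $\mathbf d$, the slack is concave on each segment. As $s$ varies, the indicator of the first event changes at most once, and that of the second at most $2K$ times. Hence the function $F-Q$ has total variation at most
$$\delta_*=CK^2e^{-c\rho n/K}$$
on $(s_*,\infty)$, and it vanishes at infinity.

If $\mathbf d$ does not reach zero slack before truncation, assign it an auxiliary level drawn from $Q$ conditioned to lie below $s_*$. The resulting hitting level has a law within total variation $\delta_*$ of the law with tail $Q$.

*Coupling.* Condition on the identities and values of the first $i$ dummies to enter. Up to that point, the run agrees with the run containing only those dummies. The remaining $L-i$ dummies are i.i.d., each conditioned on its hitting level being below $\tau_i$, where $\tau_0=\infty$. Unless truncation intervenes, $\tau_{i+1}$ is the largest of these hitting levels. Almost surely, no dummy ties with another column.

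Likewise, given $z_{(1)},\dots,z_{(i)}$, the variable $z_{(i+1)}$ is the largest of $L-i$ draws from $Q$ conditioned to lie below $z_{(i)}$. If the two sequences agree up to index $i$, we can couple their next terms with failure probability at most
$$\frac{2(L-i)\,\delta_*}{1-Q(z_{(i)})}.$$
The variable $Q(z_{(i)})$ is the $i$th smallest of $L$ uniforms, so $\mathbb E[(1-Q(z_{(i)}))^{-1}]=L/(L-i)$. The total failure probability is thus at most $2TL\delta_*$.

Truncation intervenes only if $\kappa_T>K$ or the Gram bound fails. Finally, $TLK^2\le(p+L)^4\le e^{4c_0\rho n/K}$, which is absorbed in the exponential when $c_0$ is small. ∎

### Proof of Corollary 2

The assumptions give $t^2\sim2\log(L/T)\to\infty$ and $Tt^2=o(n)$. Let $h=\log(f_{\rm G}/f_{\rm S})$. By (5), $h$ increases on $[2,\sqrt n)$, and $h'(s)=O(s^3/n)$ for $2\le s\le\sqrt{n/2}$. Also
$$h(t)=(1+o(1))\frac{t^4}{4n}=(1+o(1))\frac{\log^2(L/T)}n.\tag{14}$$
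In particular $\log M\sim\log L$. By Theorem 2, it suffices to compare order statistics.

Let $J=[t-1/t,\infty)$. On $J$ we have $|1-e^{(h(t)-h(s))/2}|\le Cs^3|s-t|/n$, with $h=\infty$ beyond $\sqrt n$. Therefore
$$\int_J\big(\sqrt{Lf_{\rm G}}-\sqrt{Mf_{\rm S}}\big)^2\le\frac C{n^2}\int_JLf_{\rm G}(s)\,s^6(s-t)^2\,ds+O(T/L^2)=O(Tt^4/n^2+T/L^2),$$
which tends to zero. The set $J$ has vanishing probability under both laws. By (F2), the two samples restricted to $J$ are asymptotically equal in total variation. The expected number of Gaussian points in $J$ is $(e+o(1))T$, so $J$ contains the top $T$ points with probability tending to one. This proves part 1.

For part 2, it remains to compare $M$ and $L$ spherical dummies. After applying $q$, these are the $T$ smallest of $M$ and of $L$ uniforms. Their likelihood ratio is a monotone function of the $T$th smallest, $U_{(T)}$. The total variation distance therefore equals the Kolmogorov distance between the two laws of $U_{(T)}$.

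For a sample of size $N\in\{L,M\}$, the variable $\sqrt T\log(NU_{(T)}/T)$ is asymptotically standard normal. By (14), the two centerings differ by $\sqrt T\log(M/L)\to\zeta$. The distance thus tends to $\mathbb P(|Z|\le\zeta/2)$. ∎

### Proof of Corollary 3

In $\mathscr J_M^\circ$, the index $j_k$ precedes the $T$th zero exactly when fewer than $T$ uniforms lie below $P_k$. Part 1 follows from Theorem 1.

For part 2, let $\pi_k$ be the probability that one dummy reaches zero slack on the dummy-free path at a level at least $\lambda_k$. Then $\Phi^\infty_{1,L}(j_k)=(1-\pi_k)^L$.

The slack at $\lambda_k$ is nonpositive with probability $P_k$, so $\pi_k\ge P_k$. If $|\langle\mathbf d,\mathbf v_i\rangle|<1$ for all $i<k$, the slack is increasing on $[\lambda_k,\infty)$ and the two events coincide. Hence
$$\pi_k\le P_k+\sum_{1\le i<k}q\big(\sqrt n/\|\mathbf v_i\|\big).$$
The claim follows because $x\mapsto(1-x)^L$ is $L$-Lipschitz on $[0,1]$. ∎

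### Proof of Corollary 4

Scale $\mathbf y=\sqrt n\,\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$. Then $\|\boldsymbol\theta\|_\infty=O(n^{-1/2})$, and $|g_3|$ is bounded away from zero. Let $Q$ be the tail of a null predictor, and put $t=\sup\{s:Q(s;\boldsymbol\theta)\ge1/p\}$. By (1) and Lemma 1,
$$pQ(t;\boldsymbol\theta)\asymp1,\qquad t^2\sim2\log p,\qquad\varepsilon\to0.$$
Since $t^3/\sqrt n\to\infty$, (4) gives $\omega\to\infty$. Hence $Lq(t-x/t)\to0$ for every fixed $x$. There is therefore a sequence $W\to\infty$, which may be taken arbitrarily slow, such that all spherical scores lie below $t-(W+1)/t$ with probability tending to one.

Condition on such spherical columns. Apply Theorem 1 with these columns as the fixed design and the null predictors as the dummies. There are no knots in or above $\mathcal I$, and every slack on $\mathcal I$ is at least $1/t$. So Assumption 1 holds for slowly growing $W$, and $MP_1\to\infty$.

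It follows that, for each fixed $k$, the first $k$ selected columns are null predictors with probability tending to one. On this event they are the first $k$ selections of LARS on the null predictors alone, so they are the same in all $B$ experiments. The number $R$ of predictors with $\Phi_{1,L}(j)=1$ thus tends to infinity in probability.

T-Rex returns the largest set $\hat{\mathcal A}(v)=\{j:\Phi_{T,L}(j)>v\}$, over $T$ and $v\in[1/2,1)$, whose estimated false discovery proportion is at most $\alpha$. At $T=1$, its estimate of the number of false discoveries is (Machkour et al., 2025)
$$\sum_{j\in\hat{\mathcal A}(v)}\big(1-\Phi_{1,L}(j)\big)+\frac{p-\sum_j\Phi_{1,L}(j)}L\cdot\frac{\sum_{j\in\hat{\mathcal A}(v)}\Phi_{1,L}(j)}{\sum_{j\in\hat{\mathcal A}(1/2)}\Phi_{1,L}(j)}.$$
At $v=1-1/B$, the first sum vanishes and the second term is at most $p/L$. The estimated proportion is then at most $p/(LR)$, which tends to zero in probability. The selected set is therefore nonempty with probability tending to one, and all its elements are false discoveries. ∎
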